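# Testing the Exclusion Restriction After All: Complete and Rate-Optimal Falsification of Instruments using Multi-Environment Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an instrumental variable can be refuted with data from many environments whose causal mechanisms vary independently. Karlsson, Creastă and Krijthe (2023) found an independence constraint that exposes a confounded instrument in a four-variable graph. They also showed that no independence constraint exposes a direct effect of the instrument on the outcome. We prove that inequality constraints between observations from one environment expose every such violation, with any number of latent variables, provided the mechanisms vary richly enough. For finite-valued observations we drop this proviso and determine all testable implications of a valid instrument. We also show that, with $K$ environments of $n$ observations each, the smallest average violation of the instrumental inequalities that can be detected uniformly has the exact order $K^{-1}+n^{-1/2}(\log K)^{-3/2}+n^{-2}$.

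## 1 Introduction

Observational data are often gathered at many hospitals, schools or study sites. If the causal mechanisms change independently between these environments, the dependence among observations from the same environment carries information about the causal graph [Guo et al., 2022, Karlsson and Krijthe, 2023].

Karlsson et al. [2023] used this information to test whether $Z$ is an instrument for the effect of $X$ on $Y$ in the presence of one latent variable $U$. Their Theorem 4 says that two observations $i\ne j$ from one environment satisfy

$$Z_i\perp\!\!\!\perp Y_j\mid Z_j \tag{1}$$

if the instrument is valid. The converse fails: (1) exposes only 8 of the 20 graphs in their Table 1 that violate the tested condition. Their Theorem 3 shows that no independence constraint detects the edge $Z\to Y$, that is, a violation of the exclusion restriction.

Our contribution is to go beyond independence constraints, in three steps.

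1. We replace the one-way implication by an equivalence. It holds for arbitrary latent structure under a support condition on the mechanisms, and it exposes all 20 graphs (Theorem 1).
2. For finite-valued observations, and without the support condition, we characterize exactly which multi-environment distributions a valid instrument can generate (Theorem 2).
3. We construct a finite-sample test of the instrumental inequalities across environments and prove it minimax optimal, up to constants, for all $K$ and $n$ (Theorem 3). In the binary case we compute exactly how large a violation can hide from $n$ observations (Proposition 1).

The corresponding obstacle for the front-door criterion is of a different kind: no test can overcome it (Proposition 2).

## 2 Related Works

The closest work is Karlsson et al. [2023], whose hierarchical model we use. That model builds on Guo et al. [2022] and Karlsson and Krijthe [2023]. Karlsson and Krijthe [2025] test unconfoundedness by testing the independence of fitted mechanisms, and Burauel [2023] assesses instruments through independent mechanisms in a single dataset.

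Within one population, the instrumental inequalities and their tests are well studied [Pearl, 1995, Bonet, 2001, Kitagawa, 2015, Wang et al., 2017, Kédagni and Mourifié, 2020]. Farbmacher et al. [2022] look for violations in subgroups, and Sharma [2018] combines the inequalities with a prior over causal models. The bound in Theorem 1 is derived from Pearl's inequality. Its converse passes a bit along an open path, as in completeness proofs for d-separation [Meek, 1995]. Theorem 2 applies the random-set view of instruments [Chesher and Rosen, 2017] at the level of environments.

Theorem 3 uses tools from nonparametric statistics. The moment-matching priors are of the kind introduced by Juditsky and Nemirovski [2002]. With them, Blanchard et al. [2018] obtained a lower bound containing the same power $3/2$ of a logarithm for testing a Gaussian orthant. Our test combines sample splitting and unbiased estimation of polynomials [Cai and Low, 2011] with the growth of Chebyshev polynomials outside an interval [Wu and Yang, 2019]. For comparison, when $K$ is large, estimating a binomial mixing distribution or testing its fit has the slower Wasserstein rate $n^{-1}+(n\log K)^{-1/2}$ [Vinayak et al., 2019, Kania et al., 2025].

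## 3 Problem setting

Let $\mathcal G$ be a DAG on a finite set $\mathbf V$ of variables with values in standard Borel spaces. We observe $Z\in\mathcal Z$, $X\in\mathcal X$ and $Y\in\mathcal Y$, without selection bias. All other variables are latent, and their number and position are unrestricted. Every vertex counts as its own ancestor. Except in Section 4.4, we assume that $X$ is not an ancestor of $Z$.

**Definition 1** (Instrument [Pearl, 2009]). *Let $\mathcal G_{\bar X}$ be $\mathcal G$ without the edges into $X$. Then $Z$ is an instrument if (i) $(Z\perp\!\!\!\perp_d Y)_{\mathcal G_{\bar X}}$ and (ii) $(Z\not\perp\!\!\!\perp_d X)_{\mathcal G}$.*

Condition (ii) concerns an ordinary dependence between observed variables. We therefore study (i), and call $Z$, or the model, *valid* when (i) holds.

### 3.1 Assumptions for multi-environment data

**Assumption 1** (Shared graph and independent mechanisms). *Each of $K$ independent, identically distributed environments draws mutually independent parameters $\Theta=(\Theta_V)_{V\in\mathbf V}$. Given $\Theta$, its $n$ observations are independent draws from $\prod_V P(V\mid \mathrm{Pa}(V),\Theta_V)$.*

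This is the hierarchical factorization of Karlsson et al. [2023], and every *model* below satisfies it. We require neither faithfulness nor that all mechanisms vary. We write $P^*$ and $\mathbb E$ for probability and expectation in the hierarchical model. We write $P$ for the random law of $(Z,X,Y)$ given $\Theta$, $\pi$ for its $Z$-marginal, and $Q(x,y\mid z)$ for its conditional law.

For Theorem 1, fix a value $x_0\in\mathcal X$ and a binary feature $\tilde V=b_V(V)\in\{0,1\}$ of every variable, with $\tilde X=1\{X=x_0\}$. The features of the latent variables need not be known. The next assumption is used only where stated.

**Assumption 2** (Rich mechanisms). *For every $V$, every law $\lambda$ of $\mathrm{Pa}(V)$ and every $\eta>0$, the event*

$$\int\big|P(\tilde V=1\mid u,\Theta_V)-f(u)\big|\,\lambda(du)<\eta$$

*has positive probability for each of the following targets $f$. For $V=X$, the target is the constant $1$. For $V\neq X$, the targets are the constant $1/2$ and the feature of any one parent.*

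For finite-valued variables and non-constant features, this holds whenever the conditional probability tables have full support, as under Dirichlet distributions. It is stronger than requiring the mechanisms to be non-degenerate.

## 4 Testing instruments with multi-environment data

### 4.1 A necessary and sufficient constraint

Suppose that, with positive probability, $\tilde Z$ takes both values within an environment. For $2m$ observations from one environment, define the observable probability

$$p_m=P^*\big(X_i=x_0,\ \tilde Y_i=\tilde Z_i\text{ for all }i\le 2m\ \big|\ \tilde Z_1=\dots=\tilde Z_m=0,\ \tilde Z_{m+1}=\dots=\tilde Z_{2m}=1\big).$$

**Theorem 1.** *If $Z$ is valid, then*

$$p_m\le 4^{-m}\quad\text{for every }m\ge1. \tag{2}$$

*If $Z$ is not valid and Assumption 2 holds, then $p_m^{1/m}\to1$. Under Assumption 2, therefore, $(Z\perp\!\!\!\perp_d Y)_{\mathcal G_{\bar X}}$ holds if and only if (2) holds.*

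The proof is in Appendix B.1. The theorem covers the edge $Z\to Y$ and the path $Z\to U\to Y$, both of which (1) misses.

Two observations can already suffice. Let $Z$ be a fair coin, and let $X=x_0$ with probability $0.9$ if $Z=0$ and $0.8$ if $Z=1$. Let $Y=Z\oplus\Theta_Y$, where $\Theta_Y$ is a fair bit. Then (1) holds. In the pooled distribution $Y$ is independent of $(Z,X)$, so every instrumental inequality holds there too. Yet $p_1=0.36>1/4$.

### 4.2 All testable implications

We now drop Assumption 2. In this subsection and the next, $\mathcal Z,\mathcal X,\mathcal Y$ are finite, with at least two elements each. The necessary conditions and the test also apply to general $Z$ and $Y$ after binning. Indeed, the binned variables can be added to $\mathcal G$ as children of $Z$ and $Y$, and this preserves (i).

Let $\mathcal S$ be the set of response functions $s:\mathcal X\to\mathcal Y$. Let $R(P)$ be the set of laws $\nu$ on $\mathcal S$ for which some kernel $\gamma$ satisfies

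$$P(z,x,y)=\pi(z)\sum_{s:\,s(x)=y}\nu(s)\,\gamma(x\mid z,s). \tag{3}$$

This is the identified set for the law of the potential outcomes in one environment [Balke and Pearl, 1997]. It is nonempty exactly when $P$ satisfies all instrumental inequalities.

The distributions of the observed data, over all $n$, determine the law $\mu$ of $P$ through its moments, and are determined by it. A description of the possible laws $\mu$ therefore contains every testable implication.

**Theorem 2.** *For any law $\mu$ of $P$, the following are equivalent.*

*(a) Some valid model generates $\mu$.*

*(b) There is a random pair $(P,\nu)$ with $P\sim\mu$ such that $\nu\in R(P)$ almost surely and $\nu$ is independent of $\pi$.*

*(c) Under $\mu$, the set $R(P)$ is almost surely nonempty, and every continuous function $f$ satisfies*

$$\mathbb E\max_{\nu\in R(P)}f(\pi,\nu)\ \ge\ \min_{\nu}\ \mathbb E f(\pi,\nu), \tag{4}$$

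*where the minimum is over all laws on $\mathcal S$.*

*If $\pi$ is almost surely strictly positive, then $\mu$ is generated on the four-variable graph $Z\to X\to Y$, $X\leftarrow U\to Y$ if and only if $R(P)\ne\emptyset$ almost surely and $Q$ is independent of $\pi$.*

The proof is in Appendix B.2. We point out two consequences.

First, $\pi$ is itself an instrument at the level of environments. Let $[l,h]$ be the range of $\nu(s(x)=y)$ over $R(P)$, that is, the sharp bounds on $P(y\mid\mathrm{do}(x))$. For any number $c$ and any sets $E,E'$ that contain $\pi$ with positive probability,

$$P^*(l>c\mid\pi\in E)+P^*(h\le c\mid\pi\in E')\le1. \tag{5}$$

Indeed, by (b) the two terms are at most the probabilities that $\nu(s(x)=y)>c$ and that $\nu(s(x)=y)\le c$. Inequality (5) can fail although every environment satisfies all instrumental inequalities. For example, take $X$ constant and $Z,Y$ independent Bernoulli$(\theta)$, with $\theta$ varying between environments.

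Second, (1) follows from $Q\perp\!\!\!\perp\pi$, but it need not hold once other latent structures are allowed. Consider the valid graph $Z\leftarrow W\to X\to Y$. Let $W$ be Bernoulli$(\theta)$ with $\theta$ uniform, let $Y=X=W$, and let $Z$ be $W$ flipped with probability $1/4$. Both $P(Z=1\mid\theta)$ and $P(Y=1\mid Z=z,\theta)$ increase strictly in $\theta$. So $Z_i$ and $Y_j$ are positively correlated given $Z_j$, and (1) would reject a valid instrument. Conditions (2), (4) and (5) still hold.

### 4.3 How small a violation can be detected?

Let $\mathcal Q$ be the set of all kernels $Q(x,y\mid z)$. Let $\mathcal Q_0$ consist of the kernels that have the form of the sum in (3). We measure the violation in one environment by the mixture index of Rudas et al. [1994],

$$v(Q)=\min\{w\in[0,1]:\ Q=(1-w)Q_0+wQ_1,\ Q_0\in\mathcal Q_0,\ Q_1\in\mathcal Q\}.$$

For a randomized instrument, $v(Q)$ is the smallest share of individuals violating the exclusion restriction that can explain $Q$. We average it over environments with overlap at least $\kappa$:

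$$\Delta_\kappa=\mathbb E\big[v(Q)\,1\{\min_z\pi(z)\ge\kappa\}\big].$$

**Theorem 3.** *Fix $\alpha\in(0,1/3)$ and $\kappa\in(0,1/|\mathcal Z|]$, and put*

$$\rho(K,n)=\frac1K+\frac1{\sqrt n\,(\log eK)^{3/2}}+\frac1{n^2}.$$

*There are constants $c,C>0$, depending only on $\alpha$, $\kappa$ and the three alphabet sizes, such that the following hold for all $K,n\ge1$.*

*(a) The randomized test of Appendix A rejects with probability at most $\alpha$ under every valid model. It rejects with probability at least $1-\alpha$ under every model with $\Delta_\kappa\ge C\rho(K,n)$.*

*(b) There are a valid model and a model with $\Delta_\kappa\ge c\rho(K,n)$ under which the rejection probabilities of any test differ by at most $\alpha$. Both have rich mechanisms and one three-valued latent variable, and their graphs differ only by the edge $Z\to Y$.*

The proof is in Appendices B.3 and B.4. When $K$ is much larger than $\sqrt n$, the test detects violations below the sampling error $n^{-1/2}$ of any single environment. Once $\log K$ reaches order $n$, more environments no longer improve the rate. With enough environments, order $\varepsilon^{-1/2}$ observations in each are necessary and sufficient to detect all violations of size $\varepsilon$.

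**Corollary 1.** *Among models that satisfy Assumption 2 and have $\pi$ almost surely strictly positive, validity can be decided with error probability tending to zero, for each model, as $\min(K,n)\to\infty$.*

*Proof.* If $v(Q)=0$ almost surely, then (3) holds, and the first part of the proof of Theorem 1 gives (2). So by Theorem 1 an invalid model has $\Delta_\kappa>0$ for small $\kappa$. Apply Theorem 3(a) with $\alpha$ and $\kappa$ tending to zero so slowly that $C\rho(K,n)\to0$. □

For binary variables, the limit imposed by $n$ can be found exactly. Pearl's four inequalities state that

$$t_{xy}=Q(x,y\mid0)+Q(x,1-y\mid1)-1\le0.$$

Let $T_n$ denote the Chebyshev polynomial of degree $n$.

**Proposition 1.** *Consider models with binary $Z,X,Y$ in which $Z$ is a fair coin in every environment. Among those whose law of $n$ observations equals that of a valid model in this class, the largest value of $\max_{x,y}\mathbb E(t_{xy})_+$ is*

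$$\delta_n=\max_{0\le u\le1}\frac{2u}{1+T_n(1+2u)}.$$

*In particular $\delta_1=1/2$, $\delta_2=1/8$, and $n^2\delta_n\to\max_{s>0}(s/\cosh s)^2\approx0.439$.*

The proof is in Appendix B.5. Moving from pooled data to pairs thus reduces the largest invisible violation by a factor of four.

### 4.4 The front-door criterion

Theorem 2 of Karlsson et al. [2023] says that independence constraints cannot detect an edge $X\to Y$ in the front-door graph. Here inequalities do not help either.

**Proposition 2.** *Let $\mathcal G$ be the graph $X\to Z\to Y$, $X\leftarrow U\to Y$, and let $\mathcal G^+$ add the edge $X\to Y$. Every model on $\mathcal G^+$ has the same observed law as a model on $\mathcal G$. A test that has level $\alpha$ for all finite-valued models on $\mathcal G$ with full-support mechanisms has power at most $\alpha$ against every finite-valued model on $\mathcal G^+$.*

*Proof.* Use the latent variable $U'=(U,X)$ with parameter $(\Theta_U,\Theta_X)$. Let $X$ copy the second coordinate of $U'$, and let $Y$ read that coordinate in place of $X$. This proves the first claim.

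For the second, replace each of the four mechanisms, independently and with probability $\eta$, by a uniformly random table. The resulting model on $\mathcal G$ has full-support mechanisms, and the law of the data moves by at most $4K\eta$ in total variation. Let $\eta\to0$. □

## 5 Discussion

The two impossibility theorems of Karlsson et al. [2023] have different causes. The one for the front-door criterion reflects an equality of models. The one for instruments comes from restricting attention to independence constraints. With rich mechanisms, validity of an instrument can be both refuted and confirmed in the limit. Without richness, Theorem 2 says exactly which invalid models escape every test.

The results have limits. Assumption 2 requires the treatment to have an atom, and Theorems 2 and 3 require it to be finite-valued. For continuous treatments, where a single environment gives no test in general [Gunsilius, 2021], constraint (1) remains available in the four-variable setting. The constants in Theorem 3 are conservative, and we have not optimized their dependence on the alphabets. Finally, Theorem 3 concerns the condition $R(P)\neq\emptyset$. The optimal rate for testing (4) remains open.

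## A Testing the inequality constraints

The set $\mathcal Q_0$ is the convex hull of the deterministic kernels $z\mapsto(g(z),s(g(z)))$, with $g:\mathcal Z\to\mathcal X$ and $s\in\mathcal S$. Hence $v$ is the lower boundary of the polytope $\mathrm{conv}\big((\mathcal Q_0\times\{0\})\cup(\mathcal Q\times\{1\})\big)$. It is therefore the maximum of finitely many affine functions $\ell_1,\dots,\ell_J$, each nonpositive on $\mathcal Q_0$.

Absorbing constants, write each of them as $\ell(Q)=\sum_{z,x,y}\psi(z,x,y)Q(x,y\mid z)$. Choose $B$ with $\sum_z\max_{x,y}|\psi(z,x,y)|\le B$ for all $J$ functions. Put

$$\beta=\frac\alpha J,\qquad L=\log eK,\qquad m=\Big\lfloor\frac{\kappa n}4\Big\rfloor,\qquad d=\min\{m,\lceil L/6\rceil\}.$$

If $m=0$, the test accepts. Otherwise put

$$A=\sqrt{192\log(2e/\beta)},\qquad \tau=A\sqrt{d/m},\qquad T_d(1+u)=\sum_{j=0}^d c_ju^j.$$

For each $\ell$, carry out the following steps.

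1. In each environment, set $I=1$ if every value of $Z$ occurs at least $2m$ times, and $I=0$ otherwise.
2. If $I=1$, form $2m$ blocks, where block $r$ contains the $r$-th observation with each value of $Z$. For each block, independently draw a sign $\xi_r\in\{-1,1\}$ whose mean is $B^{-1}$ times the sum of $\psi$ over the block.
3. Let $\bar\xi$ be the mean of the first $m$ signs. Let $M_j$ be the average of all products of $j$ distinct signs among the last $m$, with $M_0=1$. Compute
$$\hat H=\sum_{j=0}^d c_j\tau^{-j}M_j,\qquad F=1\{|\bar\xi|\le\tau\}\,\hat H.$$
Set $F=0$ if $I=0$.
4. Reject if some environment with $I=1$ has $\bar\xi>\tau/4$ (rule 1), or if the average $\bar F$ over all environments exceeds $1+16/\sqrt\beta$ (rule 2).

The instrument is rejected if this happens for at least one $\ell$.

## B Proofs

### B.1 Proof of Theorem 1

Every kernel into a standard Borel space is a measurable function of its arguments and an independent uniform variable [Kallenberg, 2002, Lemma 3.22]. So we may write $V=f_V(\mathrm{Pa}(V),\Theta_V,\varepsilon_V)$, with independent uniform noises that are independent of $\Theta$. Let $Y(x)$ be the value of $Y$ when the equation for $X$ is replaced by $X=x$. Then $Y=Y(x)$ on the event $\{X=x\}$.

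**Lemma 1.** *If $Z$ is valid, there are disjoint sets $\mathbf A,\mathbf B\subset\mathbf V$ such that $Z$ is a function of $(\Theta_V,\varepsilon_V)_{V\in\mathbf A}$ and every $Y(x)$ is a function of $(\Theta_V,\varepsilon_V)_{V\in\mathbf B}$.*

*Proof.* Let $\mathbf A$ and $\mathbf B$ be the ancestors of $Z$ and of $Y$ in $\mathcal G_{\bar X}$. Two vertices are d-connected given the empty set exactly when they have a common ancestor, so these sets are disjoint. Since $X$ is not an ancestor of $Z$, the set $\mathbf A$ is also the set of ancestors of $Z$ in $\mathcal G$. Recursive substitution gives the claim. □

*Proof of Theorem 1.* For $z\in\{0,1\}$ put $\pi_z=P(\tilde Z=z)$ and $a_z=P(X=x_0,\tilde Y=\tilde Z=z)$. Observations are independent given $\Theta$, so

$$p_m=\frac{\mathbb E[(a_0a_1)^m]}{\mathbb E[(\pi_0\pi_1)^m]}. \tag{6}$$

Suppose that $Z$ is valid. Let $\sigma_z$ be the probability, given $\Theta$, that $b_Y(Y(x_0))=z$. By Lemma 1, $Z$ and $Y(x_0)$ are independent given $\Theta$, so $a_z\le\pi_z\sigma_z$. Since $\sigma_0\sigma_1\le1/4$, equation (6) gives (2).

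Now suppose that $Z$ is not valid. Fix a topological order of $\mathcal G$, and let $V_0$ be the last common ancestor of $Z$ and $Y$ in $\mathcal G_{\bar X}$. Take directed paths in $\mathcal G_{\bar X}$ from $V_0$ to $Z$ and from $V_0$ to $Y$; one of them may have length zero. By the choice of $V_0$, they share no other vertex. Neither contains $X$, because $X$ has no parents in $\mathcal G_{\bar X}$ and is not an ancestor of $Z$.

Give $V_0$ the target $1/2$ and $X$ the target $1$. Give every other vertex on the two paths the feature of its predecessor as its target. For each of these vertices, let $\mathcal E_V$ be the event in Assumption 2 with $\lambda$ equal to the law of $\mathrm{Pa}(V)$ given $\Theta$.

This law depends only on the parameters of vertices before $V$, and $\Theta_V$ is independent of those. Thus $\mathcal E_V$ has positive conditional probability given the earlier parameters, whatever their values. By induction along the order, the intersection of these events has some probability $q_\eta>0$.

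Fix $\Theta$ in the intersection. Then $\tilde V_0$ takes each value with probability at least $1/2-\eta$. Each feature along the paths differs from its predecessor with probability less than $\eta$, and $X\ne x_0$ with probability less than $\eta$. A union bound gives $a_0,a_1\ge1/2-|\mathbf V|\eta$. The denominator of (6) is at most $4^{-m}$, so for $\eta<1/(2|\mathbf V|)$,

$$1\ge p_m\ge q_\eta\,(1-2|\mathbf V|\eta)^{2m}.$$

Take $m$-th roots, let $m\to\infty$, and then let $\eta\to0$. □

### B.2 Proof of Theorem 2

We use the measurable maximum theorem in the following form [Aliprantis and Border, 2006, Theorem 18.19]. A set-valued map between compact metric spaces that has a closed graph admits a Borel selection on the set where it is nonempty. The selection can be chosen to maximize a given continuous function. The graph of $R$ is compact, since (3) makes it a continuous image of the compact set of triples $(\pi,\nu,\gamma)$.

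**(a) implies (b).** Let $S=(Y(x))_{x\in\mathcal X}$, and let $\nu$ be its law given $\Theta$. By Lemma 1, $Z$ and $S$ are independent given $\Theta$. Since $Y=S(X)$, equation (3) holds with $\gamma$ the conditional law of $X$ given $(Z,S)$ and $\Theta$. Moreover, $\pi$ and $\nu$ are functions of disjoint sets of parameters, so they are independent.

**(b) implies (a).** Select a kernel $\gamma$ satisfying (3) as a Borel function of $(P,\nu)$. Take independent parameters $\Theta_W,\Theta_U,\Theta_X$, where $\Theta_W$ has the law of $\pi$, $\Theta_U$ has the law of $\nu$, and $\Theta_X$ is uniform. Represent the conditional law of $\gamma$ given $(\pi,\nu)$ by a measurable function $\phi$ of $(\pi,\nu)$ and a uniform variable. Because $\pi\perp\!\!\!\perp\nu$,

$$(\pi,\nu,\gamma)\overset{d}{=}\big(\Theta_W,\Theta_U,\phi(\Theta_W,\Theta_U,\Theta_X)\big).$$

Define the mechanisms as follows:

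- $W=\Theta_W$, and $Z$ is drawn from the law $W$;
- $U=(U_1,U_2)$, where $U_1=\Theta_U$ and $U_2\in\mathcal S$ is drawn from the law $\Theta_U$;
- $X$ is drawn from $\phi(W,U_1,\Theta_X)(\cdot\mid Z,U_2)$;
- $Y=U_2(X)$.

By (3), this model generates $\mu$. In $\mathcal G_{\bar X}$ the ancestors of $Z$ are $\{W,Z\}$ and those of $Y$ are $\{U,X,Y\}$, so the model is valid. The edge $Z\to X$ also gives condition (ii).

**(b) implies (c).** For the pair in (b), the left side of (4) is at least $\mathbb Ef(\pi,\nu)$. By independence, this is an average of the values $\mathbb Ef(\pi,\nu')$ over fixed laws $\nu'$. It is therefore at least their minimum.

**(c) implies (b).** Let $\mathcal A$ be the set of laws of $(\pi,\nu)$ that arise from pairs with $P\sim\mu$ and $\nu\in R(P)$. Let $\mathcal B$ be the set of product laws whose first factor is the law of $\pi$. Both sets are nonempty, convex and weakly compact. For $\mathcal A$, this uses measurable selection and the compactness of the graph of $R$.

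If the two sets were disjoint, the Hahn–Banach theorem would give a continuous $f$ with $\sup_{\mathcal A}\int f<\inf_{\mathcal B}\int f$. By the measurable maximum theorem, the supremum equals the left side of (4). The infimum equals the right side. This contradicts (4), so the sets intersect, which is (b).

**The four-variable graph.** In this graph, $\pi$ is a function of $\Theta_Z$ and $Q$ is a function of $(\Theta_U,\Theta_X,\Theta_Y)$. Together with (b), this gives necessity.

Conversely, for strictly positive $\pi$, equation (3) depends on $P$ only through $Q$. Select $(\nu,\gamma)$ as a Borel function of $Q$. Take the independent parameters $\Theta_Z=\pi$ and $\Theta_U=(\nu,\gamma)$. Let $U=(\gamma,S)$ with $S\sim\nu$. Draw $Z\sim\pi$ and $X\sim\gamma(\cdot\mid Z,S)$, and set $Y=S(X)$. This model generates $\mu$. □

### B.3 Proof of Theorem 3(a)

Assume $m\ge1$ and fix one function $\ell$. Put $t=\ell(Q)/B\in[-1,1]$ if $\pi$ is strictly positive, and $t=0$ otherwise; in the latter case $I=0$.

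Given $\Theta$ and all values of $Z$, the pairs $(X_i,Y_i)$ are independent with laws $Q(\cdot\mid Z_i)$. Hence, given $t$ and $I=1$, the $2m$ signs are independent with mean $t$. Write $\mathbb E_t$ for expectation under this conditioning. By Hoeffding's inequality, each of the events $\bar\xi-t\ge u$ and $t-\bar\xi\ge u$ has conditional probability at most $e^{-mu^2/2}$ for $u\ge0$. Note that $A>4$.

The roots of $T_d(1+u)$ are negative and its leading coefficient is positive, so all $c_j\ge0$. We also use the standard facts $c_1=T_d'(1)=d^2$, $|T_d|\le1$ on $[-1,1]$, and $T_d(u)\le(2u)^d$ for $u\ge1$.

**Step 1: the second moment.** Two independent uniform $j$-subsets of an $m$-set share exactly $r$ elements with probability at most $\binom jr(j/m)^r$. In that case, the product of the two corresponding products of signs has mean $t^{2(j-r)}$. Thus, for $j\le d$,

$$\mathbb E_tM_j^2\le(t^2+j/m)^j\le(|t|+\tau)^{2j}.$$

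Put $\omega=|t|/\tau$. Minkowski's inequality gives

$$(\mathbb E_t\hat H^2)^{1/2}\le\sum_jc_j(1+\omega)^j=T_d(2+\omega)\le(4+2\omega)^d.$$

For $\omega\le2$, it follows that $\mathbb E_tF^2\le64^d$.

For $\omega\ge2$, the event $|\bar\xi|\le\tau$ has probability at most $e^{-A^2d(\omega-1)^2/2}$, and it is independent of $\hat H$. Since $4+2\omega\le8(\omega-1)$ in this range,

$$\mathbb E_tF^2\le\big(64(\omega-1)^2e^{-8(\omega-1)^2}\big)^d\le1\qquad(\omega\ge2). \tag{7}$$

Therefore $\mathbb EF^2\le64^d\le64\cdot2^L\le128K$, and $\mathrm{Var}(\bar F)\le128$. With $q=16/\sqrt\beta$, Chebyshev's inequality yields

$$P^*(|\bar F-\mathbb EF|\ge q)\le\beta/2. \tag{8}$$

**Step 2: the mean.** Since $\mathbb E_tM_j=t^j$,

$$\mathbb E_tF=\mathbb E_t\big[1\{|\bar\xi|\le\tau\}\big]\;T_d(1+t/\tau).$$

This gives three bounds.

- For $t\le0$, we have $|\mathbb E_tF|\le1$. This follows from $|T_d|\le1$ when $t\ge-2\tau$, and from (7) otherwise.
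- For $t\ge0$, we have $\mathbb E_tF\ge0$.
- For $0\le t\le\tau/2$, the first factor is at least $1-2e^{-A^2d/8}\ge1/2$, so $\mathbb E_tF\ge d^2t/(2\tau)$.

**Step 3: the level.** In a valid model, $t\le0$ almost surely, by Theorem 2. Then $\mathbb EF\le1$, and by (8) rule 2 rejects with probability at most $\beta/2$.

If $d=m$, then $\tau/4=A/4>1$ and rule 1 never rejects. Otherwise $d\ge L/6$, and rule 1 rejects with probability at most

$$Ke^{-A^2d/32}\le Ke^{-L}(\beta/2)^L\le\beta/2.$$

A union bound over the $J$ functions gives level $\alpha$.

**Step 4: power for one function.** Suppose that

$$\mathbb E[It_+]\ge\frac{2\log(1/\beta)}K+\frac{4(1+q)\tau}{d^2}. \tag{9}$$

First assume $P^*(I=1,\,t>\tau/2)\ge2\log(1/\beta)/K$. An environment with $I=1$ and $t>\tau/2$ triggers rule 1 with probability at least $1-e^{-A^2d/32}\ge1/2$. So rule 1 fails to reject with probability at most $(1-\log(1/\beta)/K)^K\le\beta$.

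In the remaining case, (9) and $t\le1$ give $\mathbb E[It\,1\{0\le t\le\tau/2\}]\ge4(1+q)\tau/d^2$. Step 2 then yields $\mathbb EF\ge-1+2(1+q)=1+2q$. By (8), rule 2 rejects with probability at least $1-\beta/2$.

**Step 5: conclusion.** Choose $n_0\ge8/\kappa$ with $|\mathcal Z|e^{-\kappa n_0/8}\le1/2$. If $C>n_0^2$, the power claim is empty for $n<n_0$, because $\Delta_\kappa\le1$.

Let $n\ge n_0$, so that $m\ge\kappa n/8$. Since

$$\frac\tau{d^2}=\frac A{\sqrt m\,d^{3/2}}\le A\Big(\frac1{m^2}+\frac{6^{3/2}}{\sqrt m\,L^{3/2}}\Big),$$

the right side of (9) is at most a constant times $\rho(K,n)$.

If $\min_z\pi(z)\ge\kappa$, the Chernoff bound shows that $I=0$ has conditional probability at most $|\mathcal Z|e^{-\kappa n/8}\le1/2$ given $\Theta$. Since $v\le\sum_j(\ell_j)_+$, one of the $J$ functions has $\mathbb E[It_+]\ge\Delta_\kappa/(2BJ)$. For large enough $C$, this function satisfies (9) whenever $\Delta_\kappa\ge C\rho(K,n)$. □

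### B.4 Proof of Theorem 3(b)

**Lemma 2.** *For every integer $d\ge1$ and all $\tau,u>0$, there are laws $\lambda_0$ on $[-\tau,0]$ and $\lambda_1$ on $[-\tau,0]\cup\{u\}$ with the same first $d$ moments and*

$$\lambda_1(\{u\})=\frac2{1+T_d(1+2u/\tau)}.$$

*Proof.* Let $0=t_0>\dots>t_d=-\tau$ be the points with $T_d(1+2t_j/\tau)=(-1)^j$. Lagrange interpolation gives $g(u)=\sum_jw_jg(t_j)$ for all polynomials $g$ of degree at most $d$. The weight $w_j=\prod_{i\ne j}(u-t_i)/(t_j-t_i)$ has sign $(-1)^j$.

Taking $g=1$ gives $\sum_jw_j=1$. Taking $g(t)=T_d(1+2t/\tau)$ gives $\sum_j|w_j|=T_d(1+2u/\tau)$. Consider the measure with mass $w_j$ at $t_j$ for even $j$, and the measure with mass $1$ at $u$ and mass $|w_j|$ at $t_j$ for odd $j$. They agree on all such polynomials, and both have total mass $(1+T_d(1+2u/\tau))/2$. Normalize them. □

**Step 1: two causal models.** Label two values of each of $Z,X,Y$ as $0$ and $1$. Let $Z$ be uniform on $\mathcal Z$, and put $\tilde Z=1\{Z\ne0\}$. Let $U\in\{0,1,2\}$ have the parameter $\Theta_U=t$, and put $p=(1+t)/2$. In both models, $X=\tilde Z\,1\{U\ne0\}$.

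- In the *valid model*, $t$ has a law $\lambda_0$ on $[-1,0]$. The probabilities of $U$ are $(p,p,1-2p)$, and $Y=(1-X)\,1\{U=1\}$. The graph is $Z\to X\to Y$, $X\leftarrow U\to Y$.
- In the *invalid model*, $t$ has a law $\lambda_1$ on $[-1,1]$. The probabilities of $U$ are $(p,0,1-p)$, and $Y=(1-\tilde Z)\,1\{U=0\}$. The graph has the additional edge $Z\to Y$.

In either model, given $t$ and $Z$, the pair $(X,Y)$ equals $(0,1-\tilde Z)$ with probability $p$ and $(\tilde Z,0)$ otherwise. So in both models, the data of an environment are the same function of $n$ uniform values of $Z$ and, independently of these, $n$ signs that are i.i.d. with mean $t$ given $t$.

The affine function $Q(0,1\mid0)+Q(0,0\mid1)-1$ equals $t$ in these models. It is at most $0$ on $\mathcal Q_0$ and at most $1$ on $\mathcal Q$. Hence $v(Q)\ge t_+$, and the invalid model has $\Delta_\kappa\ge\int t_+\,d\lambda_1$.

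**Step 2: the terms involving $n$.** Put $D=\lceil\log(2K/\alpha)\rceil$. Apply Lemma 2 with

$$d=\min\{n,D\},\qquad\tau=\sqrt{d/(e^3n)},\qquad u=\tau/d^2.$$

Since $1+2/d^2\le\cosh(2/d)$, we have $T_d(1+2/d^2)\le\cosh2<4$. Thus

$$\Delta_\kappa\ge\frac{2\tau}{5d^2}=\frac2{5e^{3/2}}\max\Big\{\frac1{n^2},\ \frac1{\sqrt n\,D^{3/2}}\Big\},$$

and $D$ is at most a constant times $\log eK$.

We bound the distance between the two models as in Kania et al. [2025, Lemma 3]. Given $t$, the $n$ signs have density

$$\prod_i(1+t\xi_i)=\sum_{\Lambda\subseteq\{1,\dots,n\}}t^{|\Lambda|}\prod_{i\in\Lambda}\xi_i$$

with respect to uniform signs. The products on the right are orthonormal. So the squared $L^2$ distance between the two mixture densities is

$$\sum_{j=d+1}^n\binom nj\Big(\int t^j\,d(\lambda_1-\lambda_0)\Big)^2\le4\sum_{j>d}\Big(\frac{en\tau^2}j\Big)^j\le4\sum_{j>d}e^{-2j}\le4e^{-2d}.$$

The first sum is empty if $d=n$. In either case, the total variation distance for one environment is at most $e^{-D}$. For $K$ environments it is at most $Ke^{-D}\le\alpha/2$.

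**Step 3: the term $1/K$.** Alternatively, let $\lambda_0$ be the point mass at $0$. Let $\lambda_1$ put mass $\alpha/(2K)$ at $1$ and the rest at $0$. The total variation distance for $K$ environments is again at most $\alpha/2$, and $\Delta_\kappa\ge\alpha/(2K)$. The better of the two constructions has $\Delta_\kappa\ge2c\rho(K,n)$ for a constant $c>0$.

**Step 4: richness.** In both models, replace each mechanism, independently and with probability $\eta$, by a uniformly random table. The graphs are unchanged and the mechanisms become rich. Each law of the data moves by at most $4K\eta$ in total variation, and $\Delta_\kappa$ moves by at most $4\eta$. For small $\eta$, the two laws are within distance $\alpha$ and $\Delta_\kappa\ge c\rho(K,n)$. □

### B.5 Proof of Proposition 1

Since $Z$ is a fair coin, $t=t_{xy}$ equals $2P(X=x,\,Y\oplus Z=y)-1$. The law of $n$ observations therefore determines the first $n$ moments of $t$. In a valid model $t\in[-1,0]$, so

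$$\mathbb E\,T_n(1+2t)\le1. \tag{10}$$

The same holds in every model with the same law of $n$ observations. On $[-1,1]$ we have

$$t_+\le\delta_n\,\frac{1+T_n(1+2t)}2.$$

For $t\ge0$ this is the definition of $\delta_n$, and for $t\le0$ the right side is nonnegative. Taking expectations and using (10) gives $\mathbb Et_+\le\delta_n$.

For equality, apply Lemma 2 with $d=n$, $\tau=1$ and a maximizer $u$ in the definition of $\delta_n$. The two models in Step 1 of Appendix B.4 then have the same law of $n$ observations, and the invalid one has $\mathbb E(t_{01})_+=\delta_n$.

For $n=1$ and $n=2$, the maximized functions are $u/(1+u)$ and $u/(1+2u)^2$, with maxima $1/2$ and $1/8$. In general, substituting $u=\sinh^2(s/n)$ gives

$$n^2\delta_n=\max_{0\le s\le n\,\mathrm{arsinh}\,1}\Big(\frac{n\sinh(s/n)}{\cosh s}\Big)^2.$$

On this range $n\sinh(s/n)\le\sqrt2\,s$, and $n\sinh(s/n)\to s$ uniformly on bounded sets. The stated limit follows. □
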